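# MULTICHAIN POLICY ITERATION IN FINITE PRECISION: AN ANTICYCLING RULE FOR UNDISCOUNTED MARKOV RENEWAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

The Policy Iteration Algorithm is studied for finite undiscounted Markov Renewal Programs with nonnegative rewards, when every arithmetic operation is rounded. We specify the algorithm so that no policy is repeated and the final gain is within a factor $1+\varepsilon$ of the maximum in every state. Barring overflow and underflow, iteration $t$ on an $N$-state program needs mantissas of only $O(\log(Nt/\varepsilon))$ bits, whatever the transition probabilities, holding times and chain structure. No subchains, reaching sets or matrix ranks are determined. The result extends to two-person zero-sum games with perfect information.

(DYNAMIC PROGRAMMING–SEMI-MARKOV; POLICY ITERATION; ROUNDING ERRORS)

## 1. Introduction and Summary

A Markov Renewal Program (MRP) has states $\Omega=\{1,\dots,N\}$ and a finite set $K(i)$ of alternatives in each state $i$. Alternative $k$ earns an expected reward $q_i^k$ and leads to $j$ with probability $P_{ij}^k$, after an expected time $\tau_{ij}^k>0$. Put $H_{ij}^k=P_{ij}^k\tau_{ij}^k$ and $T_i^k=\sum_jH_{ij}^k$. We assume $q_i^k\ge0$. This can be arranged by adding a common multiple of $T_i^k$ to each reward, which shifts all gains equally. Inequalities between vectors are componentwise.

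The gain $g(\delta)$ of a stationary policy $\delta$ is the unique $g$-part of the solutions to

$$g=P(\delta)g,\qquad v=q(\delta)-H(\delta)g+P(\delta)v. \tag{1}$$

The Policy Iteration Algorithm (PIA) alternates between solving (1) and improving the policy by tests on $g$ and $v$. The vector $v$ contains one free constant for each subchain, and a careless choice of these constants may cause cycling. The earlier remedies are of two kinds.

*Normalization on the subchains* (Howard [12], Blackwell [3], Denardo and Fox [6], Schweitzer and Federgruen [14]). A subchain that reappears with the same alternatives receives the same values.

*Retention of old values* (Federgruen and Spreen [7]). Their Theorem 1 uses reachability tests to decide whether the gain has increased. If it has not, $v$ is kept outside a reaching set and increases strictly inside it. The PIA then converges although no subchain is identified.

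Spreen [17] gave a further, weaker rule. Akian, Cochet-Terrasson, Detournay and Gaubert [1] treated games with perfect information by computing critical graphs.

These results assume exact arithmetic, and the assumption is essential. In the example of §2, a single correct rounding of $g$ stops the PIA at a policy whose gain is an arbitrarily small fraction of the maximum. Hartmanns et al. [10] describe a related failure under inexact evaluation. The standard bounds for approximate policy iteration [2] allow cycling and diverge as the discount factor tends to one. On the other hand, a fixed Markov chain can be analyzed to high relative accuracy [9], [13], [5], and optimal values are insensitive to small relative changes of the transition probabilities [15]. These facts do not control the PIA, whose tests depend on *differences* of nearly equal values.

Our aim is to remove the assumption of exact arithmetic from the convergence result of [7], and the reachability tests along with it. We know of no earlier specification of the PIA that is proved to terminate near the optimum under rounding, with a precision requirement free of the numerical data.

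Some notation is needed. Let $\mathbb F$ be the field of formal Laurent series in a symbol $\rho$, an element being positive if its lowest coefficient is. Thus $\rho$ is an infinitesimal interest rate (cf. [11]). An arithmetic has *unit roundoff* $u$ if it reads data and performs $+,-,\times,/$ with relative error at most $u$, and tests signs exactly. Two instances are of interest.

(FP) The numbers are $m2^e\rho^n$, with a $b$-bit mantissa $m$ and unrestricted integer exponents $e,n$. Each result is cut to its lowest term, whose coefficient is rounded. This is floating-point arithmetic with a second exponent, and $u=2^{1-b}$.

(EX) The numbers are $\rho^n(c_0+c_1\rho)$ with exact real coefficients, and each result is truncated to this form. The relative error is of order $\rho^2$, so every positive real multiple of $\rho$ is a unit roundoff.

Adjoin a state $0$, at which every vector is taken to vanish. Define rewards and *rates*

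$$r_i^k=\rho q_i^k+\rho^2,\qquad a_{i0}^k=\rho T_i^k,\qquad a_{ii}^k=0,\qquad a_{ij}^k=P_{ij}^k\quad(j\ne0,i).$$

For $V\ge0$ in $\mathbb F^N$, with sums over $j\in\Omega\cup\{0\}$, put

$$U_i^k(V)=r_i^k+\sum_ja_{ij}^k(V_j-V_i)^+,\qquad D_i^k(V)=\sum_ja_{ij}^k(V_i-V_j)^+.$$

Our test quantity is $\omega_i^k=U_i^k/D_i^k$, which is $\infty$ when $V_i=0$. We write $\omega_i^\delta$ for $\omega_i^{\delta(i)}$.

A vector is *stored* by recording the order of its components, $0$ included, and the gaps between consecutive distinct ones. No subtraction is then needed to compute $\omega_i^k$, so the result has relative error $O(Nu)$. All implied constants are absolute. A *$\mu$-rescaling* is a piecewise linear bijection of the nonnegative elements of $\mathbb F$ with slopes in $[1/\mu,\mu]$. It acts on vectors componentwise.

Fix $\varepsilon\in\mathbb F$ with $0<\varepsilon\le1/2$, and let

$$\theta=\frac{\varepsilon}{32N},\qquad \lambda_t=1+\frac{\theta t}{t+1},\qquad \mu_t=1+\frac{\theta}{20(t+3)^2}. \tag{2}$$

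The algorithm starts with $t=1$, $V^0=0$ and any policy $\delta_1$.

(a) *Evaluation.* Put $(\delta,V,\lambda,\mu)=(\delta_t,V^{t-1},\lambda_t,\mu_t)$. Use the procedure of §3 to obtain a stored vector $V^t=\psi_t(Y)$, where $\psi_t$ is a $\mu$-rescaling and

$$Y\ge V,\qquad \omega_i^\delta(Y)\le\lambda\mu\ \text{ for all }i,\qquad \omega_i^\delta(Y)\ge\lambda/\mu\ \text{ if }Y_i>V_i. \tag{3}$$

(b) *Improvement.* Call $k\ne\delta_t(i)$ improving at $i$ if the computed value of $\omega_i^k(V^t)/\lambda_{t+2}$ exceeds $1$. Stop if no alternative is improving. Otherwise form $\delta_{t+1}$ by adopting improving alternatives in any nonempty set of states, increase $t$, and return to (a).

The anticycling rule thus has two parts: the old values serve as a floor, and the threshold $\lambda_t$ rises faster than the rounding errors accumulate. The floor comes from [7]. A growing tolerance is the idea behind the EXPAND procedure for the simplex method [8]. Our elimination builds on that of Grassmann, Taksar and Heyman [9] and on Sonin's version for optimal stopping [16]. The additional work in §3 makes the error small in each individual equation, as (3) demands.

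An evaluation takes $O(N^4\log(2Nt))$ operations, against $O(N^3)$ exact operations in [7]. We bound the number of iterations only by the number of policies. Howard's rule can need exponentially many even on deterministic programs [18].

## 2. The Rounded Policy Iteration Algorithm

Two properties of the test quantities follow directly from their definition.

P1. If $Y-Z$ attains its maximum over $\Omega\cup\{0\}$ at $i\in\Omega$, then $\omega_i^k(Y)\le\omega_i^k(Z)$. In particular this holds if $Y\le Z$ and $Y_i=Z_i$.

P2. A $\mu$-rescaling changes $\omega_i^k$ by a factor of at most $\mu^2$.

The matrix $M(\delta)=I-P(\delta)+\rho\,\mathrm{diag}\,T(\delta)$ is strictly diagonally dominant, with positive diagonal and nonpositive entries elsewhere. Its inverse is therefore nonnegative. Put $w(\delta)=M(\delta)^{-1}r(\delta)$.

**LEMMA 1.** *Let $\delta$ be a policy and $V\ge0$.*

(a) *$w(\delta)$ is a power series in $\rho$ with constant term $g(\delta)$.*

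(b) *If $\omega_i^\delta(V)\ge1$ for all $i$, then $V\le w(\delta)$.*

(c) *If $\omega_i^\delta(V)\le\Lambda$ for all $i$, where $\Lambda\ge1$, then $w(\delta)\le\Lambda^NV$.*

PROOF. (a) The components of $w(\delta)$ lie between $0$ and $\max_{i,k}(q_i^k+\rho)/T_i^k$, so $w(\delta)=g+\rho v+\cdots$. Comparing coefficients gives $g=P(\delta)g$ and $v_i=q(\delta)_i-T(\delta)_ig_i+(P(\delta)v)_i$. Since $g$ is constant on each subchain, $(g,v)$ satisfies (1) there. Hence $g=g(\delta)$ on the recurrent states, and $g=P(\delta)g$ extends the equality to $\Omega$.

(b) The vector $U(V)-D(V)=M(\delta)(w(\delta)-V)$ is nonnegative.

(c) Let $0=p_0<\dots<p_n$ be the distinct components of $V$. Form $Z$ by multiplying each gap $p_m-p_{m-1}$ by $\Lambda^{N+1-m}$. Let $i\in\Omega$ and $V_i=p_m$. Then $m\ge1$, since $\omega_i^\delta(V)$ is finite. The change multiplies $D_i$ by at least $\Lambda^{N+1-m}$ and $U_i$ by at most $\Lambda^{N-m}$. Thus $U(Z)\le D(Z)$, and $w(\delta)\le Z\le\Lambda^NV$. Q.E.D.

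Let $\varepsilon_0$ denote the constant term of $\varepsilon$.

**THEOREM 1.** *There is an absolute constant $c>0$ with the following property. For any MRP with nonnegative rewards, let iteration $t$ be performed with unit roundoff $u_t=c\varepsilon/(N^9t^3)$. Then, whatever the rounding errors and the choices made in the improvement step:*

(a) *There are vectors $X^1\le X^2\le\cdots$, with $X_i^t>X_i^{t-1}$ whenever $\delta_t(i)\ne\delta_{t-1}(i)$, such that*
$$X^t\le w(\delta_t)\le(1+\varepsilon)X^t.$$
*In particular, $g(\delta_s)\le(1+\varepsilon_0)g(\delta_t)$ for all $s<t$.*

(b) *No policy occurs twice, so the algorithm terminates.*

(c) *The final policy $\delta$ satisfies $g(\eta)\le(1+\varepsilon_0)g(\delta)$ for every stationary policy $\eta$.*

PROOF. In §3 take for $L$ the least integer with $\varepsilon^L\le u_t$. Then $L\le2+\log_2(N^9t^3/c)$, so $LN^7u_t/(\mu_t-1)$ is uniformly small when $c$ is small. Theorem 2 below therefore supplies (3). For small $c$ the improvement test is also accurate within a factor $\mu_t$. By (2), the $\mu_t$ decrease and

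$$\lambda_{n+1}\ge\lambda_n\mu_t^5\quad(0\le n\le t+1),\qquad \lambda_{t+2}\mu_t\le1+\theta,\qquad (\mu_1\cdots\mu_t)^5\le1+\theta. \tag{4}$$

Let $Y^t$ be the vector $Y$ of iteration $t$. Say that $i$ is *raised* at $t$ if $Y_i^t>V_i^{t-1}$. If $\delta_t(i)\ne\delta_{t-1}(i)$, then

$$\omega_i^{\delta_t}(V^{t-1})>\lambda_{t+1}/\mu_{t-1}\ge\lambda_t\mu_t.$$

Were $i$ not raised at $t$, P1 would give $\omega_i^{\delta_t}(Y^t)>\lambda_t\mu_t$, contrary to (3). Thus every state that changes its alternative is raised.

Fix $s\ge0$ and undo all later rescalings by defining

$$Z^s=V^s,\qquad Z^t=\psi_{s+1}^{-1}\circ\cdots\circ\psi_t^{-1}(V^t)\quad(t>s).$$

The vectors $Z^t$ and $Z^{t-1}$ are the images of $Y^t$ and $V^{t-1}$ under the same strictly increasing map. Hence $Z^t\ge Z^{t-1}$, with strict inequality exactly at the raised states. We claim that

$$Z_i^t>Z_i^s\quad\text{implies}\quad\omega_i^{\delta_t}(Z^t)\ge\lambda_{s+1}/\mu_{s+1}. \tag{5}$$

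Let $n\in(s,t]$ be the last iteration at which $i$ is raised. Then $\delta_t(i)=\delta_n(i)$ and $Z_i^t=Z_i^n$. By P1, P2, (3) and (4),

$$\omega_i^{\delta_t}(Z^t)\ge\omega_i^{\delta_n}(Z^n)\ge\frac{\lambda_n}{\mu_n}\prod_{s<m<n}\mu_m^{-2}\ge\frac{\lambda_{s+1}}{\mu_{s+1}},$$

which proves (5). From (3), P2 and (4) we also have

$$\omega_i^{\delta_t}(V^t)\le\lambda_t\mu_t^3\le1+\theta\qquad(i\in\Omega). \tag{6}$$

(a) Let $X^t$ be $Z^t$ for $s=0$. All states are raised at $t=1$, because $\omega_i^{\delta_1}(Y^1)$ is finite. Since $\lambda_1\ge\mu_1$, (5) and Lemma 1(b) give $X^t\le w(\delta_t)$. By (6), Lemma 1(c) and (4),

$$w(\delta_t)\le(1+\theta)^NV^t\le(1+\theta)^{N+1}X^t\le(1+\varepsilon)X^t. \tag{7}$$

Thus $w(\delta_s)\le(1+\varepsilon)w(\delta_t)$ for $s<t$. Now take constant terms.

(b) Suppose $\delta_t=\delta_s$ with $t>s\ge1$. Some state changes its alternative at $s+1$, so $Z^t-Z^s$ has a positive maximum, say at $i$. By (4), (5), P1 and (6),

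$$\lambda_s\mu_s^4\le\omega_i^{\delta_s}(Z^t)\le\omega_i^{\delta_s}(V^s)\le\lambda_s\mu_s^3,$$

a contradiction.

(c) If the algorithm stops at $t$, then $\omega_i^k(V^t)\le\lambda_{t+2}\mu_t\le1+\theta$ for $k\ne\delta_t(i)$, and (6) covers $k=\delta_t(i)$. Hence (7) holds with any $w(\eta)$ on the left. Therefore $w(\eta)\le(1+\varepsilon)w(\delta_t)$, and we take constant terms again. Q.E.D.

**EXAMPLE.** Let all holding times equal $1$, let $G\ge2$ and $0<p<1$, and consider the following program.

| $i$ | $k$ | $P_{i1}^k$ | $P_{i2}^k$ | $P_{i3}^k$ | $q_i^k$ |
|---|---|---|---|---|---|
| 1 | 1 | 1 | 0 | 0 | 1 |
| 1 | 2 | 0 | 1 | 0 | 0 |
| 2 | 1 | $1-p$ | 0 | $p$ | 0 |
| 3 | 1 | 0 | 0 | 1 | $G$ |

The policy with $\delta(1)=1$ has $g=(1,\,1+p(G-1),\,G)$ and, with zero constants, $v=(0,-g_2,0)$. For any given precision, $g_2$ rounds to $1$ once $p$ is small enough. Alternative 2 then ties in the classical test on $g$ and loses the test on $v$. The classical PIA stops with gain $1$ in state 1, although $G$ is attainable. Our specification stores the gap $V_2-V_1$ as a number of its own, however small it is.

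Theorem 1 has the following consequences for the two arithmetics. Under (FP) with real $\varepsilon$, iteration $t$ needs $b=O(\log(Nt/\varepsilon))$ bits. By part (b), a fixed length of $O(\log(N/\varepsilon)+\sum_i\log|K(i)|)$ bits suffices for any complete run. We have not tried to optimize the power of $N$ in $u_t$.

Under (EX) take $\varepsilon=\rho$, so that $\varepsilon_0=0$ and $L=2$. The gains are then nondecreasing, no policy recurs, and the final gain is exactly maximal. Exact convergence without chain analysis, the goal of [7], is thus obtained as a special case.

The term $\log(N/\varepsilon)$ cannot be avoided. Let a state choose between two paths of $n$ states, both ending in an absorbing state of gain $1$. Each state is passed with probability $\frac12$ on one path and $\frac12+2^{-b-3}$ on the other. Failure leads to an absorbing state of gain $0$. The paths are identical after rounding to $b$ bits, yet their gains differ by the factor $(1+2^{-b-2})^n$. Any method that sees only the rounded data therefore needs $b\ge\log_2(n/\varepsilon)-2$, where $N=2n+3$. We do not know whether the term $\log t$ can be removed from Theorem 1.

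## 3. An Elimination Procedure for the Evaluation Step

This section shows how to achieve (3). The policy is fixed and omitted from the notation. We assume throughout that $|\lambda-1|\le\theta$, that $L$ is a positive integer, and that $LN^7u$ is below a small absolute constant.

*Row $i$* consists of $r_i$ and the rates $a_{ij}$, and $d_i=\sum_ja_{ij}$ is always computed as this sum. To *eliminate* $m$ from row $i$, put $\ell_{im}=a_{im}/d_m$ and perform

$$r_i\leftarrow r_i+\ell_{im}r_m,\qquad a_{ij}\leftarrow a_{ij}+\ell_{im}a_{mj}\quad(j\ne i,m),\qquad a_{im}\leftarrow0. \tag{8}$$

No pivot vanishes, since $d_m\ge a_{m0}>0$.

The accuracy of (8) follows by O'Cinneide's argument [13]. Let $M_J$ be a principal submatrix of $M$. By the all minors matrix-tree theorem [4], its determinant and cofactors are polynomials in the rates, of degree at most $N$, with nonnegative coefficients. Hence:

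P3. Changing each rate by a factor of at most $\nu$ changes each entry of $M_J^{-1}$ by a factor of at most $\nu^{2N}$.

Exact elimination of $J$ turns $a_{ij}$, $j\neq i$, into $a_{ij}+\sum_{l,m\in J}a_{il}(M_J^{-1})_{lm}a_{mj}$, and acts likewise on $r_i$. Rounding during one elimination, or in forming the initial rows, changes the current entries by factors $1+O(Nu)$. By P3, this changes the results of subsequent exact eliminations by factors $1+O(N^2u)$. Every computed row is thus within a factor $1+O(N^3u)$ of the exact row for the same elimination order.

We use the positive weights $x=(1,\dots,1)M^{-1}$. Eliminating all states gives the triangular factors of $M$, and substitution in them involves no subtraction. This yields $x$ with relative error $O(N^4u)$.

*The list of values*

The components of the vectors in use are points of one increasing list. Initially this is the list of $V$, whose stored gaps are exact. A point is deleted by adding two gaps. A point is inserted by splitting a stored gap in a given ratio, and its true position is *defined* to divide the true gap in the ratio of the two stored parts. A point appended at the top has, by definition, a true gap equal to the stored one.

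True positions never move, and order comparisons are exact. Each insertion or deletion adds $O(u)$ to the relative errors of the stored gaps. We delete unused points, so the list has length $O(N)$. The procedure below makes $O(LN^2)$ changes to it. Hence every difference of list points is available with relative error $O(LN^2u)$.

*Elimination procedure*

Step 1. Compute $x$. Set $A=\Omega$ and $Z=V$.

Step 2. Perform the following pass $L$ times, each time replacing $Z$ by the result $Y$.

(i) Start from the original rows and multiply $a_{ij}$ by $\lambda$ whenever $Z_j<Z_i$. Let $B$ equal $V$ on $A$ and $Z$ elsewhere.

(ii) While the current row of some uneliminated $m\in A$ gives computed values $U_m(B)>D_m(B)$, eliminate $m$ from the other uneliminated rows of $A$.

(iii) Set $Y=B$ at all uneliminated states. Treat the eliminated states $m$ in reverse order. Let $\hat h(p)$ be the computed value of $U_m-D_m$ for the reduced row $m$, when $Y_m$ is the list point $p$. If $\hat h(V_m)\le0$, set $Y_m=V_m$. Otherwise find the first list point $p'>V_m$ with $\hat h(p')\le0$, and let $p$ be its predecessor. Place $Y_m$ so as to split $[p,p']$ in the ratio $\hat h(p):-\hat h(p')$. If there is no such $p'$, append $Y_m$ at distance $\hat h(p)/d_m$ above the top point $p$.

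Step 3. Remove from $A$ a state maximizing the computed value of $x_i(U_i(Z)+D_i(Z))$ for the original rows. If $A\ne\emptyset$, return to Step 2. Otherwise keep only the points of $Z$ and output the stored vector.

Step 2 makes a weighted sum of errors small. This controls the equation that carries the largest share of the weight, and Step 3 then fixes the value of that state.

For $Y\ge V$, define from the original rows $S_i=U_i+D_i$, $R_i=U_i-\lambda D_i$, and the *defect*

$$e_i(Y)=|R_i(Y)|\ \text{ if }Y_i>V_i,\qquad e_i(Y)=R_i(Y)^+\ \text{ if }Y_i=V_i.$$

Put

$$E_A(Y)=\sum_{i\in A}x_ie_i(Y),\qquad \Phi_A(Y)=\sum_{i\in A}x_iS_i(Y),\qquad \|W\|=\sum_{i\in\Omega}\sum_jx_ia_{ij}|W_j-W_i|.$$

The definitions of $U$ and $D$ give

$$\sum_{i\in\Omega}x_i\big(|U_i(Y)-U_i(Z)|+|D_i(Y)-D_i(Z)|\big)\le\|Y-Z\|. \tag{9}$$

The next lemma explains why no condition number appears.

**LEMMA 2.** *If $Y,Z\ge V$ agree outside $A$, then $\|Y-Z\|\le4N(E_A(Y)+E_A(Z))$.*

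PROOF. Let $W=Y-Z$. Let $\xi$ range over the at most $N$ midpoints between consecutive distinct elements of $\{0,W_1,\dots,W_N\}$. Define the convex function

$$\Psi(y)=2\sum_{\xi>0}(y-\xi)^++2\sum_{\xi<0}(\xi-y)^+.$$

Then $\Psi\ge0=\Psi(0)$ and $|\Psi'|\le2N$, and $\Psi'(W_i)$ has the sign of $W_i$. Moreover,

$$\Psi(W_j)-\Psi(W_i)-\Psi'(W_i)(W_j-W_i)=2\sum_{\xi\text{ between }W_i,W_j}|W_j-\xi|\ \ge\ |W_j-W_i|,$$

where the term with $\xi$ nearest to $W_i$ already gives the inequality. Multiply by $x_ia_{ij}$ and sum. Since $(MW)_i=\sum_ja_{ij}(W_i-W_j)$ and $xM=(1,\dots,1)$, we obtain

$$\|W\|\le-\sum_i\Psi(W_i)+\sum_ix_i\Psi'(W_i)(MW)_i.$$

Now $MW=R(Z)-R(Y)+(\lambda-1)(D(Z)-D(Y))$. If $W_i>0$, then $i\in A$ and $Y_i>V_i$, so

$$(MW)_i\le e_i(Z)+e_i(Y)+\theta|D_i(Z)-D_i(Y)|.$$

If $W_i<0$, the same bound holds for $-(MW)_i$. By (9), $\|W\|\le2N(E_A(Y)+E_A(Z)+\theta\|W\|)$. Finally, $2N\theta\le1/2$. Q.E.D.

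**LEMMA 3.** *There is an absolute constant $C_1\ge1$ such that, with $\beta=C_1LN^4u$, every pass produces $Y\ge V$ satisfying*

$$E_A(Y)\le\beta\,\Phi_A(Y)+\theta\min\{\Phi_A(Y),\|Y-Z\|\}.$$

PROOF. The inequality $Y\ge V$ holds by construction. Let $R_i^\circ$ and $S_i^\circ$ be $U_i-D_i$ and $U_i+D_i$ at $Y$ for the rows defined in (i). Let $\tilde R_i$ and $\tilde S_i$ be the same quantities for row $i$ as it stands at the end of (ii), when the chosen eliminations are performed exactly. Put $\zeta=LN^3u$. Every computed value of $U$ or $D$ has relative error $O(\zeta)$. We first show that

$$|\tilde R_m|\le O(\zeta)\tilde S_m\ \text{ for eliminated }m,\qquad \tilde R_i\le O(\zeta)\tilde S_i\ \text{ for the other }i\in A. \tag{10}$$

The second assertion follows from the exit test in (ii), since the remaining rows involve only states at which $Y=B$.

For the first, regard $\tilde R_m$ and $\tilde S_m$ as functions $h$ and $s$ of $Y_m$. Both are affine between list points and above the top one, and $|\hat h-h|\le O(\zeta)s$ at list points. There are three cases.

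If $Y_m=(1-z)p+zp'$ was obtained by splitting, then $|(1-z)\hat h(p)+z\hat h(p')|\le O(u)s(Y_m)$. Interpolating the bounds on $|\hat h-h|$ gives the assertion.

If $Y_m$ was appended above $p$, then $h(Y_m)=h(p)-(1+O(\zeta))\hat h(p)$ and $s(p)\le s(Y_m)$, which gives it again.

If $Y_m=V_m$, the upper bound on $\tilde R_m$ follows from $\hat h(V_m)\le0$. For the lower bound, the test in (ii) showed that the reduced row has $U_m\ge(1-O(\zeta))D_m$ at $B$. This persists at $Y$, because $Y\ge B$ and $Y_m=B_m$. Thus (10) holds.

Let $x^\circ$ be the weights belonging to the rates defined in (i). By P3 they are within a factor $2$ of $x$, and clearly $S_i^\circ\le2S_i(Y)$. With $i$ and $j$ ranging over the uneliminated states of $A$, we have initially

$$\sum_ix_i^\circ a_{ij}\le x_j^\circ d_j. \tag{11}$$

Exact elimination of $m$ preserves (11). Indeed, (11) for $m$ bounds the new left side by

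$$\sum_{i\ne m}x_i^\circ a_{ij}+(x_m^\circ d_m-x_j^\circ a_{jm})\frac{a_{mj}}{d_m}\le x_j^\circ\Big(d_j-\frac{a_{jm}a_{mj}}{d_m}\Big),$$

and the last parenthesis is the new $d_j$. Consequently $\sum_ix_i^\circ\ell_{im}\le x_m^\circ$ for each eliminated $m$.

Operation (8) adds $\ell_{im}(U_m-D_m)$ to $U_i-D_i$. By the triangle inequality it adds at most $\ell_{im}(U_m+D_m)$ to $U_i+D_i$. Hence the sum of $x_i^\circ(U_i+D_i)$ over the uneliminated rows of $A$, evaluated at $Y$, never increases. Therefore $x_i^\circ\tilde S_i\le4\Phi_A(Y)$ for every $i\in A$. Also,

$$R_i^\circ=\tilde R_i-\sum_m\ell_{im}\tilde R_m.$$

Define $e_i^\circ$ as $e_i(Y)$ with $R_i^\circ$ in place of $R_i$. Uneliminated states of $A$ have $Y_i=V_i$, so (10) yields

$$\sum_{i\in A}x_ie_i^\circ\le O(\zeta)\sum_{i\in A}x_i^\circ\tilde S_i\le O(N\zeta)\Phi_A(Y).$$

It remains to compare $R_i^\circ$ with $R_i(Y)$. Their $j$th terms differ by at most $\theta a_{ij}|Y_j-Y_i|$. They differ only if exactly one of $Z_j<Z_i$ and $Y_j<Y_i$ holds, and then $|Y_j-Y_i|\le|(Y-Z)_j-(Y-Z)_i|$. Summing with the weights $x_i$ gives both bounds in the minimum. Q.E.D.

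**THEOREM 2.** *There is an absolute constant $C$ with the following property. Suppose that $|\lambda-1|\le\theta$, $\varepsilon^L\le u$ and $CLN^7u\le\mu-1\le1$. For every policy and every stored $V\ge0$, the procedure takes $O(LN^4)$ operations and outputs $\psi(Y)$, where $\psi$ is a $\mu$-rescaling and $Y$ satisfies* (3).

PROOF. There are $LN$ passes, each of $O(N^3)$ operations. For large $C$ we have $\beta\le1/(100N^3)$.

Consider one execution of Step 2, and write $f=E_A/\Phi_A$. By Lemma 3, every result of a pass has $f\le\beta+\theta\le1/(32N)$. For consecutive results $Z,Y$, Lemma 2 therefore gives $\|Y-Z\|\le(\Phi_A(Y)+\Phi_A(Z))/8$. By (9), $\Phi_A(Z)\le2\Phi_A(Y)$. Combining the two lemmas, and using $4N\theta=\varepsilon/8$, we find

$$f(Y)\le\beta+\frac\varepsilon8\big(f(Y)+2f(Z)\big).$$

By induction, the result of pass $l$ has $f\le2\beta+\varepsilon^l$. The last result thus has $f\le3\beta$.

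Let $A_n$ be the set $A$ during the $n$th execution of Step 2, let $Y^{(n)}$ be its last result, and put $\Phi_n=\Phi_{A_n}(Y^{(n)})$. The state $i$ then removed in Step 3 satisfies

$$x_iS_i(Y^{(n)})\ge\Phi_n/(2N). \tag{12}$$

Since $Y^{(n)}$ and $Y^{(n+1)}$ agree outside $A_{n+1}$, Lemma 2 gives

$$\|Y^{(n+1)}-Y^{(n)}\|\le12N\beta(\Phi_n+\Phi_{n+1})\le\frac{\Phi_n+\Phi_{n+1}}{4N}. \tag{13}$$

By (9) and (12),

$$\Phi_{n+1}\le\Big(1-\frac1{2N}\Big)\Phi_n+\frac{\Phi_n+\Phi_{n+1}}{4N},$$

that is, $\Phi_{n+1}\le\Phi_n$. Let $Y=Y^{(N)}$. Summing the first bound in (13) and using (12), we get

$$\|Y-Y^{(n)}\|\le24N^2\beta\,\Phi_n\le48N^3\beta\,x_iS_i(Y^{(n)}).$$

By (9), the later passes thus change $U_i$ and $D_i$ by a total of at most $48N^3\beta S_i(Y^{(n)})$. They leave the value of state $i$ unchanged. Moreover, $e_i(Y^{(n)})\le6N\beta S_i(Y^{(n)})$ by (12). Every state is removed at some stage, so

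$$e_i(Y)\le O(LN^7u)\,S_i(Y)\qquad(i\in\Omega).$$

For large $C$ this implies (3). Finally, the stored gaps of $Y$ are within a factor $1+O(LN^2u)$ of the true gaps. Linear interpolation, with slope $1$ above the top point, gives $\psi$. Q.E.D.

## 4. Games with Perfect Information

Suppose that some states belong to a maximizer, with stationary policies $\sigma$, and the others to a minimizer, with stationary policies $\eta$. Put $\omega_i^\sigma=\omega_i^{\sigma(i)}$ in the former states and $\omega_i^\sigma=\min_k\omega_i^k$ in the latter. Properties P1 and P2 hold for $\omega^\sigma$. We apply the algorithm of §1 to the maximizer, with an evaluation step built from inner runs for the minimizer.

**THEOREM 3.** *For nonnegative rewards, the evaluation step can be implemented so that no maximizer policy recurs and the algorithm terminates with a pair $(\sigma,\eta)$ satisfying*

$$g(\sigma',\eta)\le(1+\varepsilon_0)\,g(\sigma,\eta')\qquad\text{for all stationary }\sigma',\eta'.$$

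*Iteration $s$ of an inner run within outer iteration $t$ needs a unit roundoff of $\varepsilon$ divided by a fixed polynomial in $N,t,s$. Under* (FP) *this amounts to $O(\log(Nts/\varepsilon))$ bits.*

PROOF. Assume first that (3) can be achieved for $\omega^\sigma$. The proof of Theorem 1 then excludes repetitions and gives $\omega_i^\sigma(X^t)\ge1$ for all $i$. Hence $X^t\le w(\sigma,\eta')$ for all $\eta'$. At termination let $\eta(i)$ minimize the computed $\omega_i^k(V^t)$. Its true test quantity is at most $\lambda_t\mu_t^5\le1+\theta$. As in (7), $w(\sigma',\eta)\le(1+\varepsilon)X^t$ for all $\sigma'$, which proves the stated inequality.

To achieve (3), observe that §3 applies unchanged if Step 1 starts from any subset $A$. The other values then stay fixed, and the conclusions concern $A$. It also applies with $V$ as a ceiling. For this, eliminate when $U_m<D_m$, search downward in (iii), and use $(-R_i)^+$ as the defect where $Y_i=V_i$. The search ends because $\hat h(0)>0$. The one-sided inequalities in Lemmas 2 and 3 are reversed, and all other estimates are unchanged. We obtain $Y\le V$, with $\omega_i(Y)\ge\lambda/\mu$ on $A$ and $\omega_i(Y)\le\lambda\mu$ where $Y_i<V_i$.

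Now let $\lambda,\mu$ be the outer parameters, and put $\nu=1+(\mu-1)/(22N)$, so that $\nu^{11N}\le\mu$. Given $A$, a stored vector $Z$ and $\alpha\in[1,\lambda]$, define an *inner run* as follows. Replace $Z$ on $A$ by a new top point so large that all $\omega_i^k\le1$ there. From this vector run the algorithm of §1 for the minimizer on $A$, using ceilings. Take the sequences $\lambda_s',\mu_s'$ given by (2) with $\nu-1$ in place of $\theta$. Evaluate with threshold $\alpha/\lambda_s'$, and switch when a computed test quantity is below $\alpha/\lambda_{s+2}'$. All these thresholds are within $\theta$ of $1$, so Theorem 2 applies with the stated roundoff.

The derivations of (5), (6) and Theorem 1(b) now apply to $\alpha/\omega$, with the order of values reversed. Hence the run terminates. Undoing its rescalings, and using the stopping test and (4), shows that its output is a $\nu$-rescaling of a vector $Y$ with

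$$Y=Z\ \text{ outside }A,\qquad \alpha\nu^{-2}\le\omega_i^\sigma(Y)\le\alpha\ \text{ on }A. \tag{14}$$

The outer evaluation starts from $Z=V$ and $A=\emptyset$. At stage $n=1,2,\dots$ put $\alpha_n=\lambda\nu^{-5n}$. Add to $A$ every state whose $\omega_i^\sigma(Z)$, computed within a factor $\nu$, exceeds $\alpha_n\nu$. Stop if no state is added. Otherwise replace $Z$ by the output of an inner run with $\alpha=\alpha_n$. There are at most $N$ runs, and in each of them $\alpha_n\ge\lambda/\mu\ge1$.

Before run $n$ we have $\omega_i^\sigma(Z)>\alpha_n$ on $A$. For new states this follows from the test, and for old states from (14) and P2. Hence P1 and (14) exclude a positive maximum of $Z-Y$, so $Y\ge Z$.

At the end, $\omega_i^\sigma(Z)\le\lambda$ everywhere and $\omega_i^\sigma(Z)\ge\lambda\nu^{-5N-4}$ on $A$. Undo the at most $N$ rescalings. The resulting vector is at least $V$ and equals $V$ outside $A$. It satisfies (3) by P2, since $\nu^{7N+4}\le\mu$, and the output is a $\mu$-rescaling of it. Q.E.D.
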